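# How Much Can Many Policies Gain over One? A Capacity Law for Adaptive Defense in Robust RL

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive defense against state attacks prepares $K$ policies and selects among them at test time. The prepared class is judged by its optimality gap, the largest amount by which it falls short of a best response to some attacker. We ask how much the best class of $K$ policies gains over the best single policy. In a finite mixing MDP with horizon $H$, the whole class is worth no more than $O(\log H+\log\log K)$ unattacked steps. When states are drawn independently, we find the exact exchange rate. The optimal gap is $g\,(H-C^{-1}\log\log K)_+ +o(H)$, where $g$ is the one-step minimax regret and $C$ is the Shannon capacity of a channel from attack to observation. The per-episode minimax regret over $T$ episodes obeys the same formula with $\log T$ in place of $\log\log K$. In continuous state spaces the gain vanishes. For every MDP on $\mathbb R^d$ and all but countably many attack radii, no finite class has a smaller gap, and no online algorithm a smaller minimax regret, than the classical worst-case robust policy.

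## 1 Introduction

A policy trained against the strongest perturbation of its observations may be needlessly cautious when the actual attack is weak. Liu et al. (2024) respond by training a small class $\tilde\Pi$ of non-dominated policies and running a bandit algorithm over it. Their regret guarantee has two terms: the cost of learning, which grows with $|\tilde\Pi|$, and the optimality gap of $\tilde\Pi$.

They show that, in finite MDPs, some finite class has gap zero. They also give one MDP in which gap below $1/4$ requires at least $2^H$ policies. These facts say little about the budgets in between, or about the continuous environments of their experiments. Returns range over $[0,H]$, so a few policies might still remove almost all of the gap. This leads to our question:

> *How much smaller is the optimality gap of the best $K$ policies than that of the best single policy?*

The answer is governed by the attacker's ability to communicate. The attacker draws a table of about $H^2\log K$ random attacks. In each episode it picks one and announces its row number through the perturbations. A best response knows the table and so learns which attack is coming. A class of $K$ policies is too small to contain a member fitted to the table. Its advantage is therefore limited to the cost of sending about $\log\log K+2\log H$ nats. We turn this into three results.

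▷ **(1) General finite MDPs.** Under a mixing condition, $K$ policies are worth at most $O(\log(H\log K))$ unattacked steps. If each state has at most $b$ possible reports, the worst-case size of a near-optimal class is $\exp(b^H)$, up to polynomial factors in the exponent. On the hard MDP of Liu et al., the lower bound rises from $2^H$ to $\exp(2^{H-4})$.

▷ **(2) An exact law.** For every MDP with independent states, we determine the optimal gap and the minimax regret to leading order, for all $K$ and $T$.

▷ **(3) Continuous states.** Here announcing the row is free, and the attacker can also send the true state in encrypted form. The optimal gap is then the same for every finite $K$ and equals the price of robustness.

## 2 Related works

**State attacks and policy portfolios.** The state-adversarial model is due to Zhang et al. (2020). Kaplowitz et al. (2026) compute its equilibria under history-dependent play. Engelen et al. (2026) and Lutz et al. (2026) minimize the regret of small sets of memoryless policies in uncertain MDPs, and prove computational hardness. We allow history-dependent policies and unlimited computation, and study the optimal value itself.

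**Learning against changing dynamics.** The closest construction is that of Liu, Wang and Jin (2022). In their Markov game, the opponent's first $H-1$ actions determine its last one, which forces regret $\Omega(\min\{T,2^H\})$. Our lower bounds build on this idea, and Proposition 2(b) adapts it directly. Wang et al. (2026) obtain the worst-case rate $\tilde\Theta(\sqrt{(SA)^HT})$ for adversarial transitions. Those lower bounds use specially designed instances. Ours hold for every instance in the stated classes, with the environment known, and Theorems 3 and 4 identify the leading constant.

**Information theory.** Sampling a small table and sending its index as a prefix is the elimination technique of Ahlswede (1978); see also Newman (1991). Doubly exponential growth at the Shannon capacity is familiar from identification codes (Ahlswede and Dueck, 1989). Our matching upper bound follows the resolvability argument of Han and Verdú (1993). Gossner et al. (2006) study communication through play in repeated games. The continuous construction uses a one-time pad (Shannon, 1949).

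## 3 Preliminaries

**MDP and attacker model.** We use the model of Liu et al. (2024). An MDP has states $\mathcal S$, actions $\mathcal A$, transition kernel $P$, initial law $\mu$, reward $r(s,a)\in[0,1]$ and horizon $H$. Outside §4.3, the state and action sets are finite, with sizes $S$ and $A$.

Each state has a set $\mathcal B(s)\ni s$ of permitted reports, and is *attackable* if $\mathcal B(s)\ne\{s\}$. Let $\mathcal F$ be the set of maps $f$ with $f(s)\in\mathcal B(s)$ for all $s$. A deterministic attacker is a sequence $\nu=(\nu_1,\dots,\nu_H)\in\mathcal F^H$, and shows the victim $y_h=\nu_h(s_h)$. A general attacker draws a deterministic one at the start of each episode.

**Policies and values.** A policy acts on past observations and actions. It may use a private random seed, which adds no power by Kuhn's theorem (Aumann, 1964). Write $J(\pi,\nu)$ for the expected return and $V(\nu)=\sup_\pi J(\pi,\nu)$. Logarithms are natural.

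**Definition 1 (Optimal gap).**
$$\operatorname{Gap}(\tilde\Pi)=\sup_\nu\Big(V(\nu)-\max_{\pi\in\tilde\Pi}J(\pi,\nu)\Big),\qquad \Gamma_K=\inf_{|\tilde\Pi|\le K}\operatorname{Gap}(\tilde\Pi).$$

**Definition 2 (Minimax regret).** An algorithm knows the MDP and chooses a policy $\pi^t$ for episode $t$. Its feedback is its own trajectory of observations and actions, together with the total reward. With attackers fixed in advance, set
$$R_T=\inf_{\rm alg}\ \sup_{\nu^1,\dots,\nu^T}\ \frac1T\,\mathbb E\Big[\sup_\pi\sum_{t=1}^T\big(J(\pi,\nu^t)-J(\pi^t,\nu^t)\big)\Big].$$

## 4 The value of a policy class

### 4.1 Many policies are worth a few clean steps

We measure the value of a class against a simple alternative: a single policy that is left alone for a while.

**Definition 3 (Gap after a warm-up).** Let $\Gamma_1^{[m]}$ be the optimal gap of one policy against attackers that report truthfully during the first $m$ steps.

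**Theorem 1.** *Suppose some attackable state $s^\circ$ satisfies $P(s^\circ\mid s,a)\ge\alpha>0$ for all $s,a$. For $H\ge3$ and $K\ge2$, there is $m=O(\alpha^{-1}\log(H\log K))$, with an absolute implied constant, such that*
$$\Gamma_K\ge\Gamma_1^{[m]}-m-2 .$$
*If episodes start at $s^\circ$, then also $\Gamma_K\ge\alpha\Gamma_1-2m-2$.*

**Implications.** Fix such an MDP starting at $s^\circ$, and let $H$ grow. If one policy has gap $\Omega(H)$, then so does every class of size $\exp(\exp(o(H)))$.

Doubly exponential size is also sufficient. The base of the inner exponential depends only on the attacker's branching.

**Proposition 2.** *Let $b,A\ge2$.*

*(a) If $|\mathcal B(s)|\le b$ for all $s$, then for every $\delta>0$ some class has gap at most $\delta$ and*
$$\log|\tilde\Pi|\le SH\log b\,\big\lceil 6H^2b^H\delta^{-2}\log A\big\rceil .$$

*(b) There is an MDP with $S=A=b$ in which $\Gamma_K\ge1/4$ whenever $\log K\le b^{H-1}/8$.*

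**Remark.** For $b=2$, part (b) uses the hard MDP of Liu et al. Their proof uses only the identity and the swap as attack maps. Perturbation sets that allow both also allow the constant maps, and these carry the announcement. Part (b) also shows that the size $O((SA)^H)$ quoted in their proof of finiteness cannot hold: that expression counts histories rather than policies.

### 4.2 The exact exchange rate

Call an MDP *memoryless* if $P(\cdot\mid s,a)=\mu$ for all $s,a$. For a decision rule $\sigma:\mathcal S\to\Delta(\mathcal A)$, a map $f\in\mathcal F$ and a law $p\in\Delta(\mathcal F)$, put
$$u(\sigma,f)=\mathbb E_{s\sim\mu,\,a\sim\sigma(f(s))}\,r(s,a),\qquad v(p)=\max_\sigma\mathbb E_{f\sim p}\,u(\sigma,f).$$
We write $v(f)$ when $p$ is a point mass.

**Definition 4 (One-step regret and attack capacity).** The one-step regret is
$$g=\min_\sigma\max_f\,[v(f)-u(\sigma,f)]=\max_p\,[\mathbb E_{f\sim p}v(f)-v(p)],$$
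where the equality is the minimax theorem. The attack capacity $C$ is the Shannon capacity of the channel $W(y\mid f)=\mu(f^{-1}(y))$, whose input is the attack map and whose output is the observation.

If some state of positive mass is attackable, two inputs have different output laws, so $C>0$. Otherwise attacks have no effect.

**Theorem 3 (Capacity law).** *Fix a memoryless MDP with $C>0$, and let $\Delta(x)=\log H+\sqrt{\min\{x,H\}\log H}$. Then $\Gamma_1=gH$. For all $H\ge2$, $K\ge3$ and $T\ge2$,*
$$\Gamma_K=g\Big(H-\frac{\log\log K}{C}\Big)_++O\big(\Delta(\log\log K)\big),$$
$$R_T=g\Big(H-\frac{\log T}{C}\Big)_++O\big(\Delta(\log T)\big).$$
*The implied constants do not depend on $H$, $K$ or $T$. The lower bound on $R_T$ holds for a static attacker, even if its draw and the true states are revealed after each episode.*

**Implications.** For fixed $0<\delta<g$, the smallest class with gap at most $\delta H$ has size
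$$\exp\exp\Big(C(1-\delta/g)H+O\big(\sqrt{H\log H}\big)\Big).$$
The hard MDP of Liu et al. has $g=1/2$ and $C=\log2$. Even $2^H$ policies therefore leave a gap of $H/2-O(\log H)$ there, far above the previous bound of $1/4$.

The two formulas also show the cost of treating policies as unrelated bandit arms. The guarantee for that approach is vacuous unless $K\le T$. Take $T=\lceil e^{CH}\rceil$. Any learner confined to $K\le T$ policies has per-episode regret at least $gH-O(\log H)$ against some static attacker. An optimal learner has $O(\sqrt{H\log H})$.

### 4.3 Continuous states: one policy is optimal

Now let $\mathcal S=\mathbb R^d$ with any norm, and let $\mathcal B(s)$ be the closed ball of radius $\epsilon>0$ about $s$. The action space is standard Borel, and all kernels, rewards, policies and attackers are Borel. We make no other assumption. In particular, the dynamics may be deterministic.

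Let $V^\star$ be the optimal value without attacks. Let
$$V_{\rm rob}(\epsilon)=\sup_\pi\inf_\nu J(\pi,\nu)$$
be the robust value at radius $\epsilon$.

**Theorem 4 (Collapse).** *For all $K,T\ge1$ and $0\le\epsilon'<\epsilon$, both $\Gamma_K$ and $R_T$ lie in*
$$\big[\,V^\star-V_{\rm rob}(\epsilon'),\ \ V^\star-V_{\rm rob}(\epsilon)\,\big].$$
*Hence, for all but countably many $\epsilon$,*
$$\Gamma_K=R_T=V^\star-V_{\rm rob}(\epsilon)\qquad\text{for every }K\text{ and }T.$$
*This value is approached by a single policy that approaches $V_{\rm rob}(\epsilon)$.*

**Implications.** The gap objective was introduced as an alternative to worst-case training. In continuous spaces, worst-case training already optimizes it. In particular, finite classes with arbitrarily small gap do not exist when robustness has a positive price.

The proof hides information in low-order digits, but it needs only a few of them.

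**Proposition 5.** *Use the $\ell_\infty$ norm, and suppose the clean optimal action values $Q_h^\star(\cdot,a)$ are $L$-Lipschitz. Let $0<\eta\le\epsilon$ and $M\in\mathbb N$. Even against attackers whose reports lie in the lattice $\frac{\eta}{2M}\mathbb Z^d$, every class of $K$ policies has gap at least*
$$V^\star-V_{\rm rob}(\epsilon-\eta)-\frac{2LH\epsilon}{M}-H\sqrt{\frac{\log K}{2^{d+1}}}.$$

For $d=111$, the dimension of the Ant benchmark, the last term is negligible for any class that could be stored.

## 5 Concluding remarks and limitations

The gain from preparing many policies is limited by the time the attacker needs to announce a message. That time is $C^{-1}\log\log K$ to leading order in memoryless MDPs, and zero in continuous spaces.

We obtain the exact finite-state constant only for memoryless MDPs, and we do not know whether the factor $\alpha$ in Theorem 1 is necessary. Our upper bounds are not computationally efficient. Our lower bounds use time-varying attackers and an unrestricted comparator, as the original definitions allow. They do not contradict measured gains against particular attacks. They show that a guarantee explaining those gains must restrict the attacker or the comparator.

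## Appendix A: Theoretical analysis

### A.1 Supporting lemmas

We use the following standard consequence of Hoeffding's lemma. If $X_1,\dots,X_n$ are independent random vectors in $[0,L]^K$, then
$$\mathbb E\max_{j\le K}\frac1n\sum_i(X_{ij}-\mathbb EX_{ij})\le L\sqrt{\frac{\log K}{2n}}.\tag{1}$$

**Lemma 6.** *Let $\nu^1,\dots,\nu^n$ be independently drawn deterministic attackers, and let $\bar\nu$ be their uniform mixture. If $|\tilde\Pi|\le K$, then*
$$\operatorname{Gap}(\tilde\Pi)\ge\mathbb EV(\bar\nu)-\max_{\pi\in\tilde\Pi}\mathbb EJ(\pi,\bar\nu)-H\sqrt{\frac{\log K}{2n}}.$$

*Proof.* For every draw, the gap is at least $V(\bar\nu)-\max_{\pi\in\tilde\Pi}J(\pi,\bar\nu)$. Take expectations and apply (1) to the vectors $(J(\pi,\nu^i))_{\pi\in\tilde\Pi}$. ∎

**Lemma 7.** *In a finite MDP, let $\mathcal U\subseteq\mathcal F^H$. The optimal gap of one policy against mixtures of $\mathcal U$ is*
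$$\max_{p\in\Delta(\mathcal U)}\big[\mathbb E_{\nu\sim p}V(\nu)-V(p)\big].$$

*Proof.* The function $V(\nu)-J(\pi,\nu)$ is convex in $\nu$, so it is maximized at a deterministic attacker. Policies are mixtures of finitely many deterministic policies. Apply the minimax theorem to the matrix $V(\nu)-J(\pi,\nu)$. ∎

The next two lemmas concern the channel $W$ of Definition 4, with $C>0$ and $H\ge2$. Let $q$ be the output law of a capacity-achieving input. Then $\mathrm{KL}(W(\cdot\mid f)\,\|\,q)\le C$ for every $f$ (Gallager, 1968, Theorem 4.5.1). Put $\iota(f,y)=\log\frac{W(y\mid f)}{q(y)}$. Its values on pairs with $W(y\mid f)>0$ are finite, so they lie in an interval of some length $\kappa>0$.

**Lemma 8 (Coding).** *For every $n$, there are $n$ words in $\mathcal F^\ell$ and a decoder with average error at most $1/H$, where*
$$\ell\le C^{-1}\log n+O\big(\log H+\sqrt{\log n\,\log H}\big).$$

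*Proof.* Shannon's (1957) bound gives, for any $\gamma>0$, a code with average error at most
$$\Pr\Big[\sum_{h\le\ell}\iota(f_h,y_h)\le\log n+\gamma\Big]+e^{-\gamma}.$$
Here the $f_h$ are drawn independently from the capacity-achieving input, so the summands have mean $C$. Take $\gamma=\log(2H)$, and let $\ell$ be least with $C\ell-\kappa\sqrt{\ell\log(2H)}\ge\log(2Hn)$. By Hoeffding's inequality, both terms are at most $1/(2H)$. ∎

**Lemma 9 (Resolvability).** *Let $1\le\ell\le H$, and put*
$$\theta=\log|\mathcal F|+C\ell+\kappa\sqrt{\ell\log H},\qquad N=\lceil H^2e^\theta\rceil.$$
*For a law $\nu$ on $\mathcal F^\ell$, let $Q_h^\nu$ be the law of $(y_{1:h-1},\nu_h)$. Every $\nu$ admits a uniform mixture $\hat\nu$ of $N$ words with $\sum_{h\le\ell}\mathrm{TV}(Q_h^\nu,Q_h^{\hat\nu})\le1$.*

*Proof.* Draw the $N$ words independently from $\nu$, and fix $h$. For a word $x$ and a point $z=(y_{1:h-1},f)$, define
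$$w(z\mid x)=\mathbf 1[f=x_h]\prod_{j<h}W(y_j\mid x_j),\qquad \Lambda(z)=|\mathcal F|^{-1}\prod_{j<h}q(y_j).$$
Split $w=w'+w''$, where $w'=w\,\mathbf 1[w\le e^\theta\Lambda]$.

Given $x$, the quantity $\log(w/\Lambda)$ is $\log|\mathcal F|$ plus at most $\ell$ independent terms, each of mean at most $C$. Hoeffding's inequality gives $\sum_zw''(z\mid x)\le H^{-2}$. So $w''$ contributes at most $2H^{-2}$ to the expected $\ell_1$ distance.

By a variance bound and Cauchy–Schwarz, $w'$ contributes at most
$$\sum_z\sqrt{\frac{\mathbb E_x\,w'(z\mid x)^2}{N}}\le\sum_z\sqrt{\frac{e^\theta\Lambda(z)Q_h^\nu(z)}{N}}\le\frac1H.$$
The expected total variation distance is therefore at most $H^{-2}+1/(2H)\le1/H$. Sum over $h$. ∎

### A.2 Proof of Theorem 1

Set
$$n=\lceil H^2\log K\rceil,\qquad \ell=1+\Big\lceil\frac4\alpha\log(nH)\Big\rceil,\qquad m=\ell+1+\Big\lceil\frac{\log H}{\alpha}\Big\rceil.$$
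Both claims are trivial if $m>H$, so assume $m\le H$. By Lemma 7, some law $p$ on attackers truthful through step $m$ satisfies $\mathbb E_pV(\nu)-V(p)=\Gamma_1^{[m]}$.

**The attacker.** Let $f^\circ\in\mathcal F$ move $s^\circ$ to another state and fix all other states. It never outputs $s^\circ$. For $i\le n$, independently draw $\tilde\nu^i\sim p$ and a uniform word $c^i\in\{0,1\}^\ell$. At steps $h\le\ell$, the attacker $\nu^i$ applies the identity if $c_h^i=0$ and $f^\circ$ if $c_h^i=1$. Afterwards it follows $\tilde\nu^i$.

**A fixed policy.** A victim facing $p$ sees the true states during the first $\ell$ steps. It can draw a word privately, apply the corresponding maps to its own observations, and feed the results to $\pi$. Hence $\mathbb EJ(\pi,\bar\nu)\le V(p)$ for every fixed $\pi$.

**The best response.** Consider a policy that knows all the draws. It plays a fixed action for $\ell$ steps. It discards index $j$ if it ever observes $s^\circ$ at a step with $c_h^j=1$.

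The true index $i$ is never discarded. For $j\ne i$ and $2\le h\le\ell$, the event $\{s_h=s^\circ,\ c_h^i=0,\ c_h^j=1\}$ has conditional probability at least $\alpha/4$ given the past. Averaged over the draws, a false index therefore survives with probability at most $n(1-\alpha/4)^{\ell-1}\le1/H$. From step $\ell+1$, the policy plays optimally against a surviving index.

Fix a deterministic $\nu$ that is truthful through step $m$. For $h\le m$, let $U_h^\nu(s)$ be the optimal remaining return from $s_h=s$. States are observed through step $m$, so the Bellman equation holds for $h<m$. Write $\operatorname{sp}$ for maximum minus minimum. Since $P(s^\circ\mid s,a)\ge\alpha$,
$$\operatorname{sp}(U_h^\nu)\le1+(1-\alpha)\operatorname{sp}(U_{h+1}^\nu).$$
Iterating gives $\operatorname{sp}(U_{\ell+1}^\nu)\le1/\alpha+H(1-\alpha)^{m-\ell-1}\le1/\alpha+1$. Also $V(\nu)\le\ell+\max_sU_{\ell+1}^\nu(s)$.

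Correct decoding thus yields at least $V(\tilde\nu^i)-\ell-1/\alpha-1$. Decoding errors cost at most $1$ in expectation. Lemma 6 now gives
$$\Gamma_K\ge\Gamma_1^{[m]}-\ell-1/\alpha-3\ge\Gamma_1^{[m]}-m-2.$$

**Episodes starting at $s^\circ$.** Let $\Gamma'$ be the optimal single-policy gap for horizon $H-m+1$. Extending a policy arbitrarily shows $\Gamma_1\le\Gamma'+m-1$.

Take a maximizer $p'$ in Lemma 7 for the shorter horizon. We may assume its first map is always the identity. Indeed, the first state is known, so this change preserves each $V(\nu)$ and cannot increase $V(p')$. Delay these attackers by $m-1$ truthful steps.

Against them, the history of any policy $\pi$ through step $m$ is independent of the draw $\nu$. A comparator knowing $\nu$ can follow $\pi$ until step $m$ and then play optimally. Conditional on that history, its average advantage is nonnegative, and is at least $\Gamma'$ if $s_m=s^\circ$. This event has probability at least $\alpha$. Therefore $\Gamma_1^{[m]}\ge\alpha\Gamma'\ge\alpha\Gamma_1-m$. ∎

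### A.3 Proof of Proposition 2

**(a)** Let $N=\lceil6H^2b^H\delta^{-2}\log A\rceil$. Include one best response to each uniform mixture of $N$ deterministic attackers. This uses at most $b^{SHN}$ policies. It suffices to find, for each $\nu$, such a mixture $\hat\nu$ with $\sup_\pi|J(\pi,\nu)-J(\pi,\hat\nu)|\le\delta/2$. The supremum may be taken over deterministic policies.

Draw the $N$ attackers independently from $\nu$. Represent the environment's randomness by $\xi$, which specifies the initial state and a successor for every triple $(h,s,a)$.

Given $\xi$ and a deterministic policy, the possible plays form a tree of depth $H$. The only branching is the attacker's choice among at most $b$ reports. The return, as a function of the attacker, is determined by the actions placed on this tree. There are thus at most $A^{b+\dots+b^H}\le A^{2b^H}$ such functions.

Apply (1) to these functions and their complements in $[0,H]$, and then average over $\xi$. By Jensen's inequality,
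$$\mathbb E\sup_\pi|J(\pi,\nu)-J(\pi,\hat\nu)|\le H\sqrt{\frac{3b^H\log A}{2N}}\le\frac\delta2.$$

**(b)** Let $\mathcal S=\mathcal A=\mathcal B(s)=\mathbb Z_b$. States are independent and uniform, and $r(s,a)=\mathbf 1[a=s]$. For each $w\in\mathbb Z_b^{H-1}$, draw an independent uniform $c_w\in\mathbb Z_b$. Attacker $w$ reports $w_h$ at steps $h<H$ and reports $s_H+c_w$ at step $H$.

Against the uniform mixture, every policy earns $(H-1)/b$ before the last step. A best response earns $1$ at the last step. A fixed policy earns $1/b$ there, on average over the $c_w$. Applying (1) to the last reward gives
$$\Gamma_K\ge1-\frac1b-\sqrt{\frac{\log K}{2b^{H-1}}}\ge\frac14.\qquad∎$$

### A.4 Proof of Theorem 3

Let $\sigma^\star$ and $p^\star$ attain the two expressions for $g$. Actions do not affect observations, so
$$V(\nu)=\sum_h\beta_h(\nu),$$
where $\beta_h(\nu)$ is the best expected reward at step $h$ of a rule based on $y_{1:h}$. No policy earns more than $\beta_h(\nu)$ at that step.

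The state $s_h$ is independent of $(y_{1:h-1},\nu_h)$. Hence
$$\beta_h(\nu)\le\mathbb E\,v(\nu_h)\le\mathbb E\,u(\sigma^\star,\nu_h)+g.\tag{2}$$
This gives $\Gamma_1\le gH$. Lemma 7 with the law $(p^\star)^{\otimes H}$ gives equality.

**Lower bound on $\Gamma_K$.** Put $x=\log\log K$, and assume $x<CH$, since otherwise the bound is trivial. Apply Lemma 8 with $n=\lceil H^2\log K\rceil$. The code has length $\ell\le x/C+O(\Delta(x))$. The bound is again trivial if $\ell\ge H$.

Let $\nu^i$ begin with the $i$th codeword and continue with a *tail* of $H-\ell$ maps drawn independently from $p^\star$. The sum $\beta=\sum_{h\le\ell}\beta_h(\bar\nu)$ does not depend on the tails. A policy knowing the tails can earn $\beta$, decode $i$, and respond optimally to each remaining map. Thus
$$\mathbb EV(\bar\nu)\ge\beta+(H-\ell)\,\mathbb E_{p^\star}v(f)-1.\tag{3}$$
On average over the tails, a fixed policy faces independent draws from $p^\star$ after step $\ell$. So $\mathbb EJ(\pi,\bar\nu)\le\beta+(H-\ell)v(p^\star)$. Lemma 6 yields $\Gamma_K\ge g(H-\ell)-2$.

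**Lower bound on $R_T$.** Use the same construction with $x=\log T$ and $n=TH$, and play $\bar\nu$ in every episode. The learner earns at most $\beta$ in expectation during the first $\ell$ steps.

With probability at least $1-T/n$, the current index has not appeared before. In that case its tail is independent of everything revealed in earlier episodes. The learner's expected return is therefore at most $\beta+(H-\ell)v(p^\star)+1$. Together with (3), some choice of tails forces per-episode regret at least $g(H-\ell)-2$.

**Upper bound on $\Gamma_K$.** Fix $1\le\ell\le H$ and take $N$ from Lemma 9. For each uniform mixture $\hat\nu$ of $N$ words in $\mathcal F^\ell$, form a policy as follows. It uses the optimal rules for $\hat\nu$ through step $\ell$, and uses $\sigma^\star$ afterwards.

The expected reward of a rule at step $h$ is the mean of a $[0,1]$-valued function of $(y_{1:h-1},\nu_h)$. By Lemma 9, for any attacker, one of these policies loses at most $2$ over the first $\ell$ steps. By (2), it loses at most $g$ at each later step. The class therefore has gap at most $g(H-\ell)+2$.

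Its size is at most $|\mathcal F|^{\ell N}$. For a constant $c>0$ depending only on $|\mathcal F|$,
$$\log\log|\mathcal F|^{\ell N}\le C\ell+\kappa\sqrt{\ell\log H}+c\log H.$$
Put $x=\min\{\log\log K,\,CH\}$ and
$$\ell=\Big\lfloor C^{-1}\big(x-\kappa\sqrt{x\log H/C}-c\log H\big)\Big\rfloor.$$
If $\ell\ge1$, the class has size at most $K$ and the claimed gap. If $\ell\le0$, the single policy $\sigma^\star$ suffices.

**Upper bound on $R_T$.** If $T<2A^2H^6$, use $\sigma^\star$ throughout. Otherwise take the class just constructed with $K=\lfloor\exp(T/(A^2H^6))\rfloor$. Then $\log\log K=\log T-O(\log H)$. Each member is specified by probabilities $\pi_h(a\mid y_{1:h})$ that do not depend on past actions.

In each episode, explore with probability $1/H$ by choosing all actions independently and uniformly. Otherwise sample a policy by exponential weights. With $G_t$ the total reward, update the weights using
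$$\hat J_t(\pi)=H\,\mathbf 1[\text{episode }t\text{ explores}]\;G_t\sum_h\big(A\,\pi_h(a_h\mid y_{1:h})-1\big).$$

Condition on exploration, the states and the observations. The summands are then independent with mean zero, so cross terms between different steps vanish. Consequently,
$$\mathbb E\hat J_t(\pi)=J(\pi,\nu^t)-J(\pi_{\rm unif},\nu^t),$$
where $\pi_{\rm unif}$ is the uniformly random policy. Also $|\hat J_t|\le AH^3$.

For gains in $[-B,B]$, tuned exponential weights has regret at most $B\sqrt{2T\log K}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Here this is at most $\sqrt2\,T$. Exploration costs at most $T$ more. Finally, apply the definition of the gap to the uniform mixture of $\nu^1,\dots,\nu^T$. This gives $R_T\le\operatorname{Gap}(\tilde\Pi)+3$. ∎

### A.5 Proof of Theorem 4

An unattacked victim can simulate any attacker, so $V(\nu)\le V^\star$. Repeating one policy $\pi$ therefore gives gap and per-episode regret at most $V^\star-\inf_\nu J(\pi,\nu)$. This proves the upper bounds.

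**Encrypted attacks.** Choose $\eta>0$ so that the cube $[0,\eta)^d$ has diameter at most $\epsilon-\epsilon'$. Let $[x]\in\eta\mathbb Z^d$ be the point with $x-[x]\in[0,\eta)^d$. Fix a Borel injection $\phi:\mathbb R^d\to[0,1)$. For integers $i\ge1$ and $z\in[0,1)$, define
$$\psi(i,z)=\eta\,2^{-i}(1+z)\,e_1,$$
where $e_1$ is the first coordinate vector. This map is injective and takes values in the cube.

For a deterministic attacker $\nu$ of radius $\epsilon'$, a label $i$ and a key $k\in[0,1)^H$, set
$$\nu_h^{i,k}(s)=[\nu_h(s)]+\psi\big(i,\ (\phi(s)+k_h)\bmod1\big).$$
The new report lies in the same grid cube as $\nu_h(s)$, so this attacker has radius at most $\epsilon$. It has two properties.

*(i) The keys reveal the state.* Take finitely many such attackers with distinct labels. A policy knowing their keys reads $i$ from $y_h-[y_h]$, subtracts $k_h$, and inverts $\phi$. The inverse is Borel by the Lusin–Souslin theorem. Thus a single policy earns arbitrarily close to $V^\star$ against all of them.

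*(ii) Without the keys, the added digits are noise.* Let $\pi^{(i)}$ replace each observation $y$ by $[y]+\psi(i,z_h)$, with fresh uniform $z_h$, and feed the result to $\pi$. For a uniform key, $k_h$ is independent of $s_h$ and of the earlier play. So $(\phi(s_h)+k_h)\bmod1$ is fresh uniform noise, and
$$\mathbb E_kJ(\pi,\nu^{i,k})=J(\pi^{(i)},\nu).$$

**Lower bound on $\Gamma_K$.** Fix a class $\tilde\Pi$ of size $K$, an integer $n$ and $\delta>0$. Let $\bar\pi$ run $\pi^{(i)}$ with $i$ uniform in $\{1,\dots,n\}$.

Every mixture of the $K$ policies $\bar\pi$ has worst-case value at most $V_{\rm rob}(\epsilon')$ at radius $\epsilon'$. The minimax theorem applies because one side has finitely many pure strategies. It gives a finite mixture $p$ of deterministic attackers of radius $\epsilon'$ with
$$\max_{\pi\in\tilde\Pi}J(\bar\pi,p)\le V_{\rm rob}(\epsilon')+\delta.$$

For each $i\le n$, independently draw an attacker from $p$ and encrypt it with label $i$ and a uniform key. Their uniform mixture has $V(\bar\nu)=V^\star$ by (i), and $\mathbb EJ(\pi,\bar\nu)=J(\bar\pi,p)$ by (ii). Lemma 6 gives
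$$\operatorname{Gap}(\tilde\Pi)\ge V^\star-V_{\rm rob}(\epsilon')-\delta-H\sqrt{\frac{\log K}{2n}}.\tag{4}$$
Let $n\to\infty$ and $\delta\to0$.

**Lower bound on $R_T$.** Fix an algorithm, and choose the attackers inductively before play. Given the first $t-1$ attackers, the algorithm's behavior in episode $t$ is a policy $\pi$ whose private seed includes the earlier transcript.

Choose a deterministic $\nu$ of radius $\epsilon'$ with $J(\pi^{(t)},\nu)\le V_{\rm rob}(\epsilon')+\delta$. By (ii), some key $k$ gives the same bound for $J(\pi,\nu^{t,k})$. Use $\nu^{t,k}$ in episode $t$. The $T$ labels are distinct, so by (i) one comparator earns arbitrarily close to $V^\star$ in every episode. Let $\delta\to0$.

Finally, $V_{\rm rob}$ is monotone, so it has at most countably many discontinuities. At every other radius, letting $\epsilon'\uparrow\epsilon$ gives equality. ∎

### A.6 Proof of Proposition 5

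We repeat the argument for (4) with $\epsilon'=\epsilon-\eta$ and a finite encryption. The offset $s-[\nu_h(s)]$ lies in $[-\epsilon,\epsilon)^d$. Partition this cube into $M^d$ equal cells, and let $j\in\{0,\dots,M-1\}^d$ index the cell containing the offset.

For a label $i\in\{0,1\}^d$ and independent uniform keys $k_h\in\{0,\dots,M-1\}^d$, report
$$[\nu_h(s)]+\frac{\eta}{2M}\Big(2\big((j+k_h)\bmod M\big)+i\Big).$$
This point belongs to the stated lattice and to the same grid cube as $\nu_h(s)$. Property (ii) holds with uniform discrete noise, and there are $n=2^d$ labels.

A policy knowing the keys recovers $j$, and hence estimates $s_h$ to within $\epsilon/M$. Let it act greedily for $Q_h^\star$ at the estimate, to arbitrary accuracy. The estimates form a countable set, so this policy is Borel. Up to that accuracy, its actions satisfy
$$\sup_aQ_h^\star(s_h,a)-Q_h^\star(s_h,a_h)\le\frac{2L\epsilon}{M}.$$
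Summing over $h$ and telescoping gives $V(\bar\nu)\ge V^\star-2LH\epsilon/M$. Use this in place of $V(\bar\nu)=V^\star$ in (4), with $n=2^d$, and let $\delta\to0$. ∎
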